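\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\tE{\tilde{\mathbb{E}}}
\newcommand\e{\mathrm{e}}
\newcommand\la{\lambda}
\newcommand\eps{\epsilon}
\newcommand\bt{\boldsymbol{\Theta}}
\newcommand\G{\mathcal{G}}
\newcommand\Ls{\mathcal{L}}
\newcommand\Rs{\mathcal{R}}
\newcommand\Cs{\mathcal{C}}
\newcommand\Ms{\mathcal{M}}
\newcommand\bK{\bar{K}}
\newcommand\hZ{\hat{Z}}
\newcommand\hp{\hat{\pi}}
\newcommand\hc{\hat{c}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{The Cost of Liquidity Freezes of Arbitrary Frequency and Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
An agent with constant relative risk aversion $R\ge1$ consumes out of cash, may neither borrow nor sell short, and cannot trade during random liquidity freezes. In a multi-asset factor market with bounded coefficients and a regular frictionless optimum, we derive a single explicit formula for her efficiency loss. If the borrowing constraint binds with positive probability, the formula is asymptotically exact along every sequence of state-independent freeze laws whose truncated mean age tends to zero. No scaling relation or tail condition is needed. Rare freezes of intensity $\la$ then cost order $\la^{1/R}$ (order $\la\log(1/\la)$ if $R=1$), and accompanying price crashes do not enter the leading term. Freezes on a fast time scale $\eps$ with Pareto index $\alpha>1$ cost order $\eps^{(\alpha-1)/\max(\alpha,R)}$, with an extra logarithm at $\alpha=R$. We also allow state-dependent laws and construct an asymptotically optimal cash reserve and rationing schedule.
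\end{abstract}

\maketitle

\section{Introduction}
The investor of \citet{Merton} can sell any asset at any moment. Much of the later theory asks what she loses when this is only approximately true. For small transaction costs the answer is understood in general markets: to leading order the loss is an average of a local cost computed from the frictionless solution \citep{ST,KMK}. For another basic friction, periods in which no trade is possible, the results are tied to particular clocks. \citet{Rogers} and \citet{ELM} treat scheduled trading dates, while \citet{RZ}, \citet{Matsumoto} and \citet{GC} treat Poisson dates. In these expansions the agent loses because her portfolio drifts away from its target.

An agent who lives on her wealth has a second problem, since she must pay for consumption while her assets are frozen. This cash constraint is present in the models of \citet{PT}, \citet{GGP} and \citet{APW}, which are analyzed by dynamic programming and then solved numerically. Building on \citet{DKS}, \citet{LM} let a two-state Markov chain switch the market on and off. For a Merton fraction below one they concluded that freezes matter mainly through the accompanying price drop. For a Merton fraction above one their closed-form solutions showed something else. With freezes arriving at a small rate $\la_{01}$, the cash crunch produces a correction of order $\la_{01}\log\la_{01}$ for logarithmic utility and $\sqrt{\la_{01}}$ for risk aversion two.

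Those solutions require one stock, constant coefficients, exponential durations and a deterministic price during the freeze. Yet market closures have lasted anywhere from minutes to months, and the long ones are too rare for their distribution to be estimated. One would therefore like to know the cost of illiquidity as a \emph{functional of the whole freeze law}, and to see which features of that law matter.

In this paper we determine this functional to leading order, for relative risk aversion $R\ge1$ and a multi-asset factor market with bounded coefficients and a regular frictionless optimum. Theorem \ref{thm:main} writes the loss as a cash term plus a rebalancing term. The cash term is an explicit integral involving the rate $n(s)$ at which freezes longer than $s$ occur and the shadow price $\nu$ of the borrowing constraint. Freezes may be rare and long, frequent and short, heavy-tailed, or any mixture of these, and the trading dates may also be isolated. Suppose that the law does not depend on the state and that the constraint binds with positive probability at almost every date. Then the formula is asymptotically exact in \emph{every} regime in which the loss tends to zero (Proposition \ref{prop:converse}).

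Two consequences stand out when the constraint binds on some set of states of positive weight. First, rare freezes cost order $\la_{01}^{1/R}$ for $R>1$, and the leading term does not depend on the price drop. Illiquidity itself is then the dominant effect. Second, for fast freezes the loss is governed by the tail of the duration, with a phase transition where the tail index equals the risk aversion.

The closest earlier work is \citet{LM}, whose two singular expansions are special cases of Theorem \ref{thm:rare}. Our rebalancing coefficient is the one found by \citet{ELM} for scheduled trading and a local mean-variance criterion. The rationing of cash over a freeze of unknown length is a version of the uncertain-lifetime problem of \citet{Yaari}. The trade-off between holding cash and lacking it is that of inventory theories of money demand \citep{Baumol,AL}. What we add is the general formula, together with matching upper and lower bounds that are uniform in the freeze law. The proof does not use the HJB equation of the illiquid problem. It splits the loss exactly into costs of single liquidity cycles and estimates each of them.

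Section \ref{sec:market} sets up the market and the frictionless benchmark. Section \ref{sec:main} states and proves the general formula. Rare freezes with price crashes are treated in Section \ref{sec:rare}, and fast freezes in Section \ref{sec:fast}. Section \ref{sec:end} lists the cases left open. The single-cycle estimates are proved in the Appendix.

\section{Market with Liquidity Freezes}\label{sec:market}
Let $W$ be a multidimensional Wiener process and let $Y$ be a vector of factors with
$$dY_t=\mu^Y_t\,dt+\Sigma(Y_t)\,dW_t,$$
where $Y_0$ is constant and $\mu^Y$ is bounded and predictable for the filtration of $W$. For a function $f$ of the factors we write $f_t=f(Y_t)$. The asset prices satisfy
\begin{equation}\label{eq:S}
dS^i_t/S^i_t=\mu^i_t\,dt+\sigma^i_t\cdot dW_t,\qquad i=0,\dots,d.
\end{equation}
Asset $0$ is cash, with $\mu^0=r\ge0$ constant and $\sigma^0=0$. The functions $\Sigma,\mu^i,\sigma^i$ are bounded and Lipschitz, and the covariance matrix of assets $1,\dots,d$ is uniformly positive definite. We write $\sigma\pi=\sum_i\pi^i\sigma^i$.

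A \emph{freeze law} is a pair of Borel functions $(\la,F)$. Here $F(y,\cdot)$ is the survival function of a duration in $(0,\infty]$, and $\la(y)$ is either positive and bounded or identically $+\infty$. The market is open at time $0$. While it is open, a freeze begins with intensity $\la(Y_t)$. The $k$-th freeze begins at $\tau_k$ and has length $D_k$, drawn from $F(Y_{\tau_k},\cdot)$. The random variables used to generate these times are independent of each other and of $W$. We require $\tau_k\to\infty$, which is automatic if the law does not depend on $y$. The filtration $(\G_t)$ is generated by $W$ and by the beginnings and ends of freezes as they occur.

Constant $\la=\la_{01}$ and $F(s)=\e^{-\la_{10}s}$ give the two-state chain of \citet{LM}. If $\la=\infty$, each open period is a single instant, which covers periodic, Poisson and general renewal trading dates. Until Section \ref{sec:rare}, freezes do not affect prices.

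\subsection{Wealth Dynamics}
A strategy consists of predictable share holdings $\varphi^0,\dots,\varphi^d\ge0$ and a predictable consumption rate $c\ge0$. Its wealth $X=\sum_i\varphi^iS^i$ satisfies
$$dX_t=\sum_i\varphi^i_t\,dS^i_t-c_t\,dt,\qquad X_0=x>0.$$
The weights $\pi^i=\varphi^iS^i/X$ lie in the unit simplex $\Delta$. The strategy is admissible if $\varphi^1,\dots,\varphi^d$ are constant on each interval $(\tau_k,\tau_k+D_k]$. When $\la<\infty$ this constant must be the predictable value at $\tau_k$, so that the freeze takes the agent by surprise. During a freeze she therefore consumes out of cash.

\subsection{Consumption on Infinite Horizon}
Let $\rho>0$, $\gamma\le0$ and $R\triangleq1-\gamma$. Let $u(c)=c^\gamma/\gamma$, with $u=\log$ if $\gamma=0$, and set
$$V(x)\triangleq\sup\E\int_0^\infty\e^{-\rho t}u(c_t)\,dt.$$
Denote by $\hat V$ the value without freezes, under the same constraint $\pi\in\Delta$. Following \citet{Rogers}, the efficiency loss $\bt$ is defined by $V(x)=\hat V((1-\bt)x)$. An agent who holds only cash optimally consumes her wealth at the rate
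$$\beta\triangleq(\rho-\gamma r)/R>0.$$

We assume throughout that the frictionless problem has a regular solution. The equations below are the first-order conditions of \citet{CK}; their sufficiency is checked in Section \ref{sec:decomp}.

\begin{assume}\label{ass}
There are bounded Lipschitz functions $\hp\in\Delta$, $\kappa\ge\underline\kappa>0$, $\theta$ and $\nu^0,\dots,\nu^d\ge0$ of the factors with the following properties. If $\hat X$ is the wealth with weights $\hp$ and consumption $\hc=\kappa\hat X$, and $H_t\triangleq\e^{-\rho t}u'(\hc_t)$, then
\begin{equation}\label{eq:foc}
\frac{dH_t}{H_t}=-(r+\nu^0_t)\,dt-\theta_t\cdot dW_t,\qquad
\mu^i=r+\nu^0-\nu^i+\sigma^i\cdot\theta,\qquad \hp^i\nu^i=0.
\end{equation}
Moreover, $\chi\triangleq\min_i(\hp^i+\nu^i)$ satisfies $\chi_t>0$ for $dt\otimes\PP$-almost every $(t,\omega)$. Finally, $\hp$ is differentiable on $\{\chi>0\}$, with a gradient that is uniformly continuous on $\{\chi\ge\eta\}$ for each $\eta>0$.
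\end{assume}

We abbreviate $\nu\triangleq\nu^0$. It is the spread over $r$ that the agent would pay in order to borrow, and hence the opportunity cost of cash.

\begin{rem}
With constant coefficients, let $\hp$ maximize $\mu\cdot\pi-\frac R2|\sigma\pi|^2$ over $\Delta$, with maximum $g$ and Kuhn--Tucker multipliers $\nu^i$. Then \eqref{eq:foc} holds with $\theta=R\sigma\hp$ and $\kappa=(\rho-\gamma g)/R$. For one stock, $\nu=(\mu-r-R\sigma^2)^+$, and $\chi>0$ says that the unconstrained Merton fraction is not exactly $0$ or $1$. For logarithmic utility the same formulas apply state by state in a factor model. There the required smoothness holds if $\mu$ and $\sigma$ have uniformly continuous derivatives, because on $\{\chi>0\}$ the maximizer locally solves a linear system.
\end{rem}

Averages over time and states will be weighted by the present value of benchmark consumption:
$$\langle f\rangle\triangleq\frac1{H_0x}\,\E\int_0^\infty H_t\hc_tf_t\,dt,\qquad\langle1\rangle=1.$$

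\section{Efficiency Loss for General Freezes}\label{sec:main}
Suppressing the argument $y$, we describe a freeze law by
\begin{equation}\label{eq:law}
p\triangleq\frac1\la+\int_0^1F(s)\,ds,\quad n(s)\triangleq\frac{F(s)}p,\quad
w(s)\triangleq\frac1{\la p}+\int_0^{s\wedge1}n(t)\,dt,\quad A\triangleq\int_0^1s\,n(s)\,ds.
\end{equation}
The \emph{age} is the time since the current freeze began, and is zero in an open market. With durations truncated at one time unit, $p$ is the mean length of a cycle, $w$ is the stationary distribution function of the age, and $A=\int_0^\infty(1-w)\,ds$ is the mean age. The function $n(s)$ is the rate of freezes that last longer than $s$.

Put $v(z)\triangleq u(z)-u(1)$ and $\ell(z)\triangleq z-1-v(z)\ge0$. For $q,n\ge0$ let
\begin{equation}\label{eq:psi}
\psi(q,n)\triangleq\inf_{z>0}\{qz+n\ell(z)\}=
\begin{cases}\frac R{R-1}\bigl(n^{1/R}(n+q)^{1-1/R}-n\bigr),&R>1,\\ n\log(1+q/n),&R=1.\end{cases}
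\end{equation}
This function is concave, nondecreasing in each variable and homogeneous of degree one. Also $\psi(q,0)=0$ and $\psi(q,\infty)=q$. We use the convention $0\cdot\infty=0$. Our key quantity, and the minimizer in its integrand, are
\begin{equation}\label{eq:K}
K(q)\triangleq\int_0^\infty\e^{-\beta s}\psi\bigl(qw(s),n(s)\bigr)\,ds,\qquad
z^*(s;q)\triangleq\Bigl(1+\frac{q\,w(s)}{n(s)}\Bigr)^{-1/R}.
\end{equation}
We write $K(y;q)$ when the state matters, and set $\bK\triangleq\sup_yK(y;1)$.

Next, on $\{\chi>0\}$ let $J(\pi)$ be the matrix with rows $\pi^i(\sigma^i-\sigma\pi)-\Sigma^\top\nabla\hp^i$. It is the volatility of the gap between buy-and-hold weights and target weights. With $|\cdot|$ the Frobenius norm, put
$$\Gamma\triangleq\tfrac R2\,|\sigma J(\hp)|^2,$$
and let $\Gamma=0$ on $\{\chi=0\}$.

A sequence of freeze laws is called \emph{slowly varying} if, for one modulus of continuity $\varpi$,
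\begin{equation}\label{eq:slow}
|K(y;q)-K(y';q)|+|A(y)-A(y')|\le(1+q)\,\bK\,\varpi(|y-y'|)
\end{equation}
for all its members and all $y,y',q$. State-independent laws satisfy this trivially. By the homogeneity of $\psi$ and Lemma \ref{lem:K} below, so do laws with $F$ independent of $y$ and $\log\la$ uniformly Lipschitz.

\begin{thm}\label{thm:main}
Let $R\ge1$ and let Assumption \ref{ass} hold. Along any slowly varying sequence of freeze laws with $\sup_yA(y)\to0$, we have $\bK\to0$ and
\begin{equation}\label{eq:main}
\bt=\Bigl\langle K(\nu)+\frac\Gamma\kappa A\Bigr\rangle+o(\bK).
\end{equation}
If the laws do not depend on $y$ and $\langle\nu\rangle>0$, then $\bt/\langle K(\nu)+\Gamma A/\kappa\rangle\to1$.
\end{thm}

The strategies that attain \eqref{eq:main} are regularized versions of a simple rule. In states with $\nu>0$ the agent moves the fraction
\begin{equation}\label{eq:reserve}
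b^*=\kappa\int_0^\infty\e^{-\beta s}z^*(s;\nu)\,ds
\end{equation}
of her wealth into cash. At age $s$ of a freeze she consumes $z^*(s;\nu)\e^{(r-\beta)s}$ times her earlier rate. Cash set aside for age $s$ is carried for a fraction $w(s)$ of the time, at cost $\nu$, and is needed at rate $n(s)$. This is the trade-off in \eqref{eq:psi}. The point of the theorem is that these scalar problems decouple, both from each other and from rebalancing, whatever the shape of the law.

The hypothesis $A\to0$ cannot be weakened. The following converse is proved in the Appendix.

\begin{prop}\label{prop:converse}
Suppose that $\PP(\nu_t>0)>0$ for almost every $t$. If $\bt\to0$ along a sequence of state-independent freeze laws, then $A\to0$.
\end{prop}

The rest of this section proves Theorem \ref{thm:main}. Constants $C$ depend only on the market and the preferences, unless a subscript indicates otherwise.

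\begin{lemma}\label{lem:K}
\begin{itemize}
\item[(a)] $K$ is concave and nondecreasing, and $(q\wedge1)K(1)\le K(q)\le(q\vee1)K(1)$. For $0<\eta\le1$ it is Lipschitz on $[\eta,\infty)$ with constant $K(1)/\eta$.
\item[(b)] $A\le CK(1)$, and $\int_0^\infty\e^{-\beta s}z^*(s;q)\,ds\le A+K(q)/q$ for $q>0$.
\item[(c)] If $\sup_yA\to0$, then $\bK\to0$ and $\sup_yn(y,\delta)=o(\bK)$ for each $\delta\in(0,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the properties of $\psi$ and $K(0)=0$. Since $n$ is nonincreasing, $w(s)\wedge n(s)\ge s\,n(s)$ on $[0,1]$. Together with $\psi(w,n)\ge\psi(1,1)(w\wedge n)$ this gives the first half of (b). The second half follows from $z^*\le(1-w)+wz^*$ and $qwz^*\le\psi(qw,n)$.

For (c), note that $n(s)\le2A/(s\wedge1)^2$, so $\bK\to0$ by dominated convergence. On $[\delta/2,\delta]$ we eventually have $w\ge1-2A/\delta\ge1/2$, whence $\bK\ge\frac\delta2\e^{-\beta}\psi(\frac12,\sup_yn(y,\delta))$. It remains to observe that $\psi(\frac12,n)/n\to\infty$ as $n\downarrow0$, because $R\ge1$.
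\end{proof}

Part (c) is what makes a uniform treatment possible. Any cost that is merely proportional to the frequency of long freezes is negligible.

\subsection{Decomposition of the Loss}\label{sec:decomp}
We use the optimal wealth as numeraire, with the corresponding change of measure (compare \citealp{GR}). Let $L$ be the stochastic exponential of $\int(\sigma\hp-\theta)\cdot dW$ and let $\hZ_t\triangleq\exp(-\int_0^t\kappa_s\,ds)$, with $\hZ_\infty=0$. By \eqref{eq:foc}, $H\hat X=H_0xL\hZ$. We write $\tE$ for the expectation in which a quantity determined at a finite stopping time $T$ is weighted by $L_T$, and we apply it term by term to sums and time integrals. On bounded horizons it is the expectation under an equivalent probability, for which $\tilde W=W-\int(\sigma\hp-\theta)\,dt$ is a Wiener process. In particular $\langle f\rangle=\tE\int_0^\infty\kappa\hZ f\,dt$.

The utility lost by a strategy relative to $\hc$, divided by $H_0x$, is
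$$\Ls\triangleq-\tE\int_0^\infty\kappa\hZ\,v(c/\hc)\,dt.$$
Set $\xi\triangleq X/\hat X$, $z\triangleq c/(\kappa X)$ and $Z\triangleq\hZ\xi^\gamma$. It\^o's formula and \eqref{eq:foc} give
\begin{equation}\label{eq:xi}
\frac{d\xi}\xi=\Bigl(\kappa(1-z)-\sum_i\nu^i\pi^i\Bigr)dt+\sigma(\pi-\hp)\cdot d\tilde W.
\end{equation}
Thus $\hZ\xi+\int\hZ(\kappa c/\hc+\xi\sum_i\nu^i\pi^i)\,dt$ is a nonnegative local martingale, and for stopping times $T$
\begin{equation}\label{eq:budget}
\tE\Bigl[\int_T^\infty\hZ\bigl(\kappa c/\hc+\nu\xi\pi^0\bigr)dt\Bigm|\G_T\Bigr]\le\hZ_T\xi_T,\qquad\tE[\hZ_T\xi_T1_{\{T<\infty\}}]\le1.
\end{equation}
As $v(z)\le z-1$, the positive part of $v(c/\hc)$ is integrable and $\Ls\ge0$. This argument does not use the freezes, so $\hc$ is optimal in the frictionless problem. Consequently
\begin{equation}\label{eq:theta}
\inf\Ls=-v(1-\bt)=\bt+O(\bt^2)\qquad\text{as }\bt\to0.
\end{equation}
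Strategies whose wealth reaches zero have $\Ls=\infty$ and are discarded. Define the running loss and the loss after $T$ by
\begin{align*}
h&\triangleq\kappa\ell(z)+\sum_i\nu^i\pi^i+\tfrac R2|\sigma(\pi-\hp)|^2,\\
\Rs_T&\triangleq-\tE\Bigl[\int_T^\infty\kappa_t\frac{\hZ_t}{\hZ_T}\,v\Bigl(\frac{c_t}{\xi_T\hc_t}\Bigr)dt\Bigm|\G_T\Bigr].
\end{align*}
Both are nonnegative, the second by \eqref{eq:budget}.

\begin{lemma}\label{lem:regret}
For every stopping time $T$, \ $\Ls=\tE\bigl[\int_0^TZh\,dt+Z_T\Rs_T1_{\{T<\infty\}}\bigr]$.
\end{lemma}
\begin{proof}
Since $v(zz')=v(z)+z^\gamma v(z')$, the conditional contribution to $\Ls$ of the times after $T$ equals $-\hZ_Tv(\xi_T)+Z_T\Rs_T$. Let $T_j\uparrow\infty$ be bounded stopping times before which $\xi$, $1/\xi$ and $\int z\,dt$ are bounded. By \eqref{eq:xi} and the same identity for $v$,
$$-\tE\Bigl[\int_0^{T\wedge T_j}\kappa\hZ v(c/\hc)\,dt+\hZ_{T\wedge T_j}v(\xi_{T\wedge T_j})\Bigr]=\tE\int_0^{T\wedge T_j}Zh\,dt.$$
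So the lemma holds for $T\wedge T_j$. Dropping the term $Z_{T_j}\Rs_{T_j}1_{\{T_j<T\}}\ge0$ and letting $j\to\infty$ gives ``$\ge$''.

For the reverse inequality, omit from $\Ls$ the times $t>T_j$ on the event $\{T_j<T\}$. What remains converges to $\Ls$ and equals
$$\tE\Bigl[\int_0^{T\wedge T_j}Zh\,dt+Z_T\Rs_T1_{\{T\le T_j\}}\Bigr]+\tE\bigl[\hZ_{T_j}v(\xi_{T_j})1_{\{T_j<T\}}\bigr].$$
As $v(\xi)\le2\sqrt\xi$, the last term is at most $2(\tE\hZ_{T_j})^{1/2}$ by \eqref{eq:budget}, and this tends to zero.
\end{proof}

After a stopping time it is convenient to compare consumption with a riskless stream. The expectations in the next lemma are under $\PP$.

\begin{lemma}\label{lem:tail}
On $\{T<\infty\}$ let $\zeta_s\triangleq c_{T+s}/(\kappa_TX_T\e^{(r-\beta)s})$. Then
$$\Rs_T=-\kappa_T\,\E\Bigl[\int_0^\infty\e^{-\beta s}v(\zeta_s)\,ds\Bigm|\G_T\Bigr]+O(1),\qquad
\E\Bigl[\int_0^\infty\e^{-\beta s}v(\zeta_s)^+ds\Bigm|\G_T\Bigr]\le C,$$
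where the $O(1)$ term is bounded by $C$ in absolute value.
\end{lemma}
\begin{proof}
Put $\hat\zeta_s=\hc_{T+s}/(\hc_T\e^{(r-\beta)s})$. Since $\rho-\gamma(r-\beta)=\beta$, undoing the change of measure gives
$$\Rs_T=\kappa_T\,\E\Bigl[\int_0^\infty\e^{-\beta s}\bigl(v(\hat\zeta_s)-v(\zeta_s)\bigr)ds\Bigm|\G_T\Bigr],\qquad
\kappa_T\,\E\Bigl[\int_0^\infty\e^{-\beta s}\hat\zeta_s^\gamma\,ds\Bigm|\G_T\Bigr]=1.$$
For $\gamma<0$ both claims follow, because $v\le1/|\gamma|$. For $\gamma=0$ we have $\kappa=\beta=\rho$, $L=1$ and $\E[|\log\hat\zeta_s|\,|\,\G_T]\le C(1+s)$. It then suffices to use $\log^+\zeta\le\zeta/\hat\zeta+|\log\hat\zeta|$ and \eqref{eq:budget}.
\end{proof}

\subsection{Cost of One Liquidity Cycle}
Fix $\eta\in(0,1/2)$ and a small $\delta>0$. From now on $T\triangleq\tau_k+\delta$ for the first $k$ with $D_k>\delta$, and $T=\infty$ if there is none. Let $E_k\triangleq\{\tau_k<\infty,\ D_1,\dots,D_{k-1}\le\delta\}$.

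Let $(\G^k_t)$ be the filtration generated by $W$ and the freeze history up to $\tau_k$. Up to time $\tau_k+D_k$, every $(\G_t)$-predictable process coincides with a $(\G^k_t)$-predictable one \citep[Lemme 4.4]{Jeulin}. Applied to a strategy, this gives its \emph{plan} for the $k$-th freeze, which says what the agent does as long as the freeze continues. Since $\PP(D_k>s\,|\,\G^k_\infty)=F(Y_{\tau_k},s)$, the plan almost surely keeps cash nonnegative at all ages with $n(s)>0$. We set planned consumption to zero at the other ages, so that this holds at all ages.

Write $\tE_k=\tE[\,\cdot\,|\G^k_{\tau_k}]$, with conditional $L^j$ norms $\|\cdot\|_j$, and evaluate $p,n,w$ at $Y_{\tau_k}$. For a predictable $f\ge0$, taken along the plan, put
$$\Ms_k[f]\triangleq w(0)f_{\tau_k}+\tE_k\int_0^\delta n(s)f_{\tau_k+s}\,ds.$$
We have $pw(0)=1/\la$ and $pn=F$. The compensation formula on the open periods and conditioning on $\G^k_\infty$ on the freezes therefore give
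\begin{equation}\label{eq:cycle}
\tE\int_0^Tf\,dt=\tE\sum_k1_{E_k}\,p\,\Ms_k[f].
\end{equation}
Treating the terminal term of Lemma \ref{lem:regret} in the same way, we obtain the exact formula
\begin{equation}\label{eq:sum}
\Ls=\tE\sum_k1_{E_k}\,p\,Z_{\tau_k}\Cs_k,\qquad
\Cs_k\triangleq\frac{\Ms_k[Zh]+n(\delta)\,\tE_k[Z_{\tau_k+\delta}\Rs_{\tau_k+\delta}]}{Z_{\tau_k}}\ge0.
\end{equation}
Here $\Rs_{\tau_k+\delta}$ is the $\G^k_{\tau_k+\delta}$-measurable variable that equals $\Rs_T$ on $E_k\cap\{D_k>\delta\}$.

Limits are taken first along the sequence of laws, then as $\delta\to0$, and finally as $\eta\to0$. We write $o_*(1)$ for a term with a deterministic bound that vanishes after the first two limits, for each fixed $\eta$. Let $\Phi\triangleq\kappa K(\nu)+\Gamma A$, so that $\Phi\le C\bK$ by Lemma \ref{lem:K}. The next result is proved in the Appendix.

\begin{prop}\label{prop:cycle}
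Suppose that $\sup_yA\to0$. The following bounds are uniform in $k$.
\begin{itemize}
\item[(i)] Uniformly over admissible strategies, $\Cs_k\ge\Phi_{\tau_k}-o_*(\bK)$ on $E_k\cap\{\chi_{\tau_k}\ge\eta\}$.
\item[(ii)] There is an admissible strategy for which, on $E_k$,
$$\Cs_k\le\Phi_{\tau_k}+C\bK\bigl(\eta+1_{\{\chi_{\tau_k}<\eta\}}\bigr)+o_*(\bK).$$
It has $z\le1$ before $T$. Its plans satisfy $z_{\tau_k+s}\le1$ and $\|\pi_{\tau_k+s}-\hp_{\tau_k+s}\|_2=o_*(1)$ for $0\le s\le\delta$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\iota\triangleq(\chi/\eta-1)^+\wedge1$, and put $f^-\triangleq\iota\Phi/\bK$ and $f^+\triangleq f^-+C(\eta+1-\iota)$. On $\{\chi\ge\eta\}$ the Lipschitz function $\nu$ is either zero or at least $\eta$. By \eqref{eq:slow}, Lemma \ref{lem:K} and Assumption \ref{ass}, the functions $f^\pm$ are thus bounded and uniformly equicontinuous along the sequence. Also $1-w(\delta)\le n(\delta)\to0$. It follows that
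\begin{equation}\label{eq:freeze}
\Ms_k[\hZ f]=\hZ_{\tau_k}\bigl(f_{\tau_k}+o_*(1)\bigr)\qquad\text{for }f\in\{1,f^-,f^+\}.
\end{equation}
Taking $f=1$ and using \eqref{eq:cycle}, we find
\begin{equation}\label{eq:T}
\tE\sum_k1_{E_k}\,p\,\hZ_{\tau_k}\le C,\qquad\text{and hence}\qquad\tE\hZ_T\le C\sup_yn(y,\delta)\to0.
\end{equation}

{\it Step 1: lower bound.} It is enough to consider strategies with $\Ls\le C\bK$. Let $T'\triangleq\eta^{-1}\wedge\inf\{t:\xi_t\ge1+\eta\}$. On $[0,T']$ we have $Z\ge(1+\eta)^\gamma\hZ\ge1/C_\eta$, so Lemma \ref{lem:regret} gives $\tE\int_0^{T'}h\,dt\to0$. By \eqref{eq:xi},
$$\log\xi_t\le\int_0^t\kappa(1-z)^+ds+\int_0^t\sigma(\pi-\hp)\cdot d\tilde W.$$
As $(1-z)^+\le\sqrt{2\ell(z)}$, Doob's inequality shows that the probability of $\{T'<\eta^{-1}\}$ tends to zero. Thus $\tE\hZ_{T'}\le\e^{-\underline\kappa/\eta}+o(1)$.

Now keep only the terms with $\tau_k\le T'$ in \eqref{eq:sum}. Proposition \ref{prop:cycle}(i) and $\Cs_k\ge0$ give $\Cs_k\ge\bK(f^-_{\tau_k}-o_*(1))$. Moreover $1_{\{\tau_k\le T'\}}\Ms_k[\hZ f^-]\ge\Ms_k[\hZ f^-1_{[0,T']}]$. By \eqref{eq:cycle}, \eqref{eq:freeze} and \eqref{eq:T},
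$$\frac\Ls\bK\ge(1+\eta)^\gamma\,\tE\int_0^{T\wedge T'}\hZ f^-dt-o_*(1)
\ge\frac{\langle\Phi/\kappa\rangle}\bK-C\eta-C\langle1_{\{\chi<2\eta\}}\rangle-o_*(1).$$

{\it Step 2: upper bound.} Take the strategy of Proposition \ref{prop:cycle}(ii). Since $z\le1$, the process $\log Z$ has bounded coefficients along the plans up to age $\delta$. So \eqref{eq:freeze} also holds with $Z$ in place of $\hZ$. Then \eqref{eq:sum} and \eqref{eq:cycle} give
\begin{equation}\label{eq:up}
\Ls\le\bK\,\tE\int_0^TZ\bigl(f^++o_*(1)\bigr)dt.
\end{equation}
To replace $Z$ by $\hZ$, define on $[0,T]$ the processes $\xi'\triangleq\xi\exp(-\int\kappa(1-z)\,dt)$ and $U\triangleq(\xi')^\gamma\ge\xi^\gamma$. By \eqref{eq:xi} and $\sum_i\nu^i\hp^i=0$, the drift of $U^2$ is at most $CU^2|\pi-\hp|$. Hence for every $t$
$$\tE\int_0^{T\wedge t}\kappa\hZ U^2ds\le1+C\,\tE\int_0^{T\wedge t}\hZ U^2|\pi-\hp|\,ds\le1+o_*(1)\,\tE\int_0^{T\wedge t}\kappa\hZ U^2ds.$$
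For the second inequality, apply \eqref{eq:cycle} to both integrals and use the Cauchy--Schwarz inequality at each age, noting that $\log(\hZ U^2)$ has bounded coefficients. For the same reason the integrals are finite, so $\tE\int_0^T\kappa\hZ U^2ds\le1+o_*(1)$.

On the other hand $U\ge R+\gamma\xi'$ by convexity, and $\tE\int_0^T\kappa\hZ\xi'ds\le1$ because $\xi'$ is a supermartingale. Therefore $\tE\int_0^T\kappa\hZ U\,ds\ge1-R\,\tE\hZ_T$. With \eqref{eq:T}, these two bounds yield $\tE\int_0^T\kappa\hZ(U-1)^2ds=o_*(1)$. As $Z\le\hZ U$, \eqref{eq:up} becomes
$$\frac\Ls\bK\le\frac{\langle\Phi/\kappa\rangle}\bK+C\eta+C\langle1_{\{\chi<2\eta\}}\rangle+o_*(1).$$

{\it Step 3.} By Assumption \ref{ass}, $\langle1_{\{\chi<2\eta\}}\rangle\to0$ as $\eta\to0$. So $\inf\Ls=\langle\Phi/\kappa\rangle+o(\bK)$, and \eqref{eq:main} follows from \eqref{eq:theta}. For state-independent laws Lemma \ref{lem:K}(a) gives $\langle K(\nu)\rangle\ge\langle\nu\wedge1\rangle\bK$, which proves the last claim.
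\end{proof}

\section{Small $\la_{01}$ Asymptotics}\label{sec:rare}
When freezes are rare we may let them disturb prices. Suppose that \eqref{eq:S} holds before $\tau_1$, and that from $\tau_1$ on
\begin{equation}\label{eq:crash}
dS^i_t/S^i_{t-}=\check\mu^i_t\,dt+\check\sigma^i_t\cdot dW_t-l^i_t\,dN_t,\qquad i=1,\dots,d,
\end{equation}
where $N$ counts the freezes. The processes $\check\mu,\check\sigma,l$ are $(\G_t)$-predictable. We require $|\check\mu|+|\check\sigma|\le C$ and $0\le l^i\le\bar l<1$, uniformly along the sequence of laws. This contains the model of \citet{LM}. The benchmark $\hat V$ remains that of the undisturbed market.

\begin{thm}\label{thm:rare}
Let $R\ge1$, let Assumption \ref{ass} hold and let prices follow \eqref{eq:crash}. If $\sup_y\la=o(\bK)$, then $\bt=\langle K(\nu)\rangle+o(\bK)$. In particular, let $\la=\la_{01}\Lambda(y)$, where $\Lambda>0$ is bounded, and keep $\Lambda$ and $F$ fixed. As $\la_{01}\to0$,
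\begin{align}
\frac\bt{\la_{01}^{1/R}}&\to\frac R{R-1}\Bigl\langle\nu^{1-1/R}\Lambda^{1/R}\int_0^\infty\e^{-\beta s}F(s)^{1/R}ds\Bigr\rangle&&\text{if }R>1,\label{eq:rare}\\
\frac\bt{\la_{01}\log(1/\la_{01})}&\to\Bigl\langle1_{\{\nu>0\}}\,\Lambda\int_0^\infty\e^{-\rho s}F(s)\,ds\Bigr\rangle&&\text{if }R=1.\label{eq:rarelog}
\end{align}
\end{thm}

Thus an expansion that is linear in $\la_{01}$ fails as soon as the agent would like to borrow on a set of states of positive weight. The leading term is then the same with or without a crash.

For one stock with $\nu=\mu-r-R\sigma^2>0$, $\Lambda=1$ and exponential durations, \eqref{eq:reserve} and \eqref{eq:rare} read
$$b^*\sim\frac{R\,\kappa\,(\la_{01}/\nu)^{1/R}}{\rho-\gamma r+\la_{10}},\qquad
\bt\sim\frac{R^2}{R-1}\cdot\frac{\nu^{1-1/R}\la_{01}^{1/R}}{\rho-\gamma r+\la_{10}}.$$
For $R=1$ and $R=2$ the first formula agrees with the expansions of the optimal cash fraction in \citet{LM}, if their Merton constant is taken to be that of the constrained problem. Likewise \eqref{eq:rarelog} gives their $\la_{01}\log\la_{01}$ term.

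\begin{proof}
Write $\tau=\tau_1$ and $\bar\la=\sup_y\la$. Since $\bK\le1/\beta$ and $A\le n(0)\le\bar\la$, we have $\bar\la\to0$ and $\bK\to0$. Let $X_\tau,\xi_\tau,\pi_\tau$ denote the values before the jump. Equation \eqref{eq:xi} holds up to $\tau$, and so does the stopped form of \eqref{eq:budget}.

Lemma \ref{lem:tail} remains valid at $T=\tau$. Only its second bound for $\gamma=0$ used the prices after $T$. Since drifts are bounded and jumps are downward, $\E[\int_0^\infty\e^{-C's}\zeta_s\,ds\,|\,\G_\tau]\le C$ for a large constant $C'$. The bound now follows from $\log^+\zeta_s\le C's+\e^{-C's}\zeta_s$.

{\it Step 1: lower bound.} By $-v(z)\ge1-z$, \eqref{eq:budget} and the compensation formula, the times before $\tau$ contribute at least $\tE[\hZ_\tau(\nu_\tau\xi_\tau\pi^0_\tau/\la_\tau-1)]$ to $\Ls$. Put $\zeta'=\xi_\tau\zeta$. We have $v(\zeta')^-\ge\ell(\zeta'\wedge1)$ and $v(\zeta')^+\le C+2\sqrt{\xi_\tau}+v(\zeta)^+$. As in Lemma \ref{lem:tail}, the times after $\tau$ therefore contribute at least
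$$\tE\Bigl[\hZ_\tau\Bigl(\kappa_\tau\E\Bigl[\int_0^\infty\e^{-\beta s}F(s)\,\ell(\zeta'_s\wedge1)\,ds\Bigm|\G_\tau\Bigr]-C\bigl(1+\sqrt{\xi_\tau}\bigr)\Bigr)\Bigr],$$
where $\zeta'$ now follows the plan. The cash constraint is $\kappa_\tau\int_0^\infty\e^{-\beta s}\zeta'_s\,ds\le\xi_\tau\pi^0_\tau$. Add the two contributions and apply \eqref{eq:psi}, using $\la F\ge n$ and $w\le1$. The compensation formula then gives
$$\Ls\ge\tE\int_0^\tau\hZ\Bigl(\kappa K(\nu)-C\bar\la\bigl(1+\sqrt\xi\bigr)\Bigr)dt\ge\langle K(\nu)\rangle-C\bar\la.$$
Here we used $\tE[\hZ_t\sqrt{\xi_t}1_{\{t\le\tau\}}]\le\e^{-\underline\kappa t/2}$ and $\tE\hZ_\tau\le C\bar\la$. These estimates also show that $v(c/\hc)^+$ is integrable, so that $\Ls$ is well defined.

{\it Step 2: upper bound.} Use the strategy of Proposition \ref{prop:cycle}(ii) with $\delta=0$, so that $T=\tau$. The inequality ``$\le$'' of Lemma \ref{lem:regret} holds with $\Rs_T^+$ in place of $\Rs_T$, by the same proof. The hypothesis $n(0)\le\bar\la=o(\bK)$ replaces Lemma \ref{lem:K}(c). In Step 5 of the Appendix only age zero remains, where $h\le\nu b+Cb^2$. Step 6 uses prices only through negative moments of their ratios over the first freeze, up to a bounded age, and these are bounded under \eqref{eq:crash}. Hence Proposition \ref{prop:cycle}(ii) holds. Now $\Ms_1[f]=w(0)f_\tau$ with $w(0)\to1$, so \eqref{eq:freeze} needs no continuity of $f$. Step 2 of the proof of Theorem \ref{thm:main} applies, and $A=o(\bK)$ completes the proof of the first claim.

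{\it Step 3.} By \eqref{eq:law}, $K(q)=(1+O(\la_{01}))\int_0^\infty\e^{-\beta s}\psi(q,\la_{01}\Lambda F(s))\,ds$. For $R>1$ we have $\psi(q,n)\le\frac R{R-1}q^{1-1/R}n^{1/R}$, and the ratio of the two sides tends to one as $n\downarrow0$ when $q>0$. For $R=1$ we have $\psi(q,n)\sim n\log(1/n)$ when $q>0$, and $\psi(q,\la_{01}\Lambda F)\le\psi(q,\la_{01}\sup\Lambda)$. So $\bK$ has exact order $\la_{01}^{1/R}$ or $\la_{01}\log(1/\la_{01})$, respectively. Dominated convergence gives \eqref{eq:rare} and \eqref{eq:rarelog}.
\end{proof}

\section{Fast-Scale Limit}\label{sec:fast}
We return to the prices \eqref{eq:S} and speed up the liquidity clock. Fix $\la_{01}\in(0,\infty]$ and a survival function $F_0$ with $p_0\triangleq1/\la_{01}+\int_0^\infty F_0(t)\,dt<\infty$. Let
$$\la=\la_{01}/\eps,\qquad F(s)=F_0(s/\eps).$$
The long-run fraction of time spent in freezes does not depend on $\eps$. Unlike in the homogenized model of \citet{LM}, prices keep their usual dynamics during a freeze, so the loss vanishes in the limit. Its rate depends on the tail of $F_0$.

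\begin{thm}\label{thm:fast}
Let $R\ge1$, let Assumption \ref{ass} hold and let $\langle\nu\rangle>0$. Then as $\eps\to0$:
\begin{itemize}
\item[(a)] If $t_0\triangleq\sup\{t:F_0(t)>0\}$ is finite and $A_0\triangleq p_0^{-1}\int_0^\infty tF_0(t)\,dt$, then
$$\bt\sim\eps\,\bigl\langle(t_0-A_0)\nu+A_0\Gamma/\kappa\bigr\rangle.$$
\item[(b)] If $-\log F_0(t)\sim\la_{10}t$ as $t\to\infty$, with $\la_{10}>0$, then $\bt\sim\la_{10}^{-1}\langle\nu\rangle\,\eps\log(1/\eps)$.
\item[(c)] If $F_0(t)\sim c_0t^{-\alpha}$ with $c_0>0$ and $\alpha>1$, put $\la_*\triangleq c_0\eps^{\alpha-1}/p_0$. With $\mathrm B$ the beta function,
$$\bt\sim\begin{cases}
\dfrac{\mathrm B(1/\alpha,\,1/R-1/\alpha)}{\alpha-1}\,\langle\nu^{1-1/\alpha}\rangle\,\la_*^{1/\alpha},&\alpha>R,\\[2ex]
\dfrac1{R-1}\,\langle\nu^{1-1/R}\rangle\,\la_*^{1/R}\log(1/\la_*),&\alpha=R,\\[2ex]
\dfrac R{R-1}\,\langle\nu^{1-1/R}\rangle\,\la_*^{1/R}\displaystyle\int_0^\infty\e^{-\beta s}s^{-\alpha/R}ds,&\alpha<R.
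\end{cases}$$
\end{itemize}
\end{thm}

Among these cases, rebalancing appears at leading order only for bounded durations. For periodic trading, the cash term in (a) is the inventory cost $\eps\nu/2$ of \citet{Baumol}. In (c), when $R<\alpha$ the loss comes from freezes of length about $\eps^{1-1/\alpha}$, which are much longer than typical ones but still short. When $R>\alpha$ it comes from the rare freezes whose length is of order one. For such an agent the fast model behaves like the model of Section \ref{sec:rare}.

\begin{proof}
We have $p\sim\eps p_0$, and $w(s)\to1$ whenever $s/\eps\to\infty$. In particular $A\to0$. By Theorem \ref{thm:main} and Lemma \ref{lem:K}(a), it suffices to find the asymptotics of $A$ and of $K(q)$ for fixed $q>0$.

(a) For small $\eps$, $A=\eps A_0$. Also $n(\eps t)\to\infty$ for $t<t_0$, and $n(\eps t)=0$ for $t>t_0$. Hence $K(q)\sim q\int_0^{\eps t_0}w\,ds=q(\eps t_0-A)$.

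(b) Here $A=O(\eps)$. Substitute $s=t\eps\log(1/\eps)/\la_{10}$ in \eqref{eq:K}. Then $n(s)=\eps^{t-1+o(1)}$, so the integrand tends to $q1_{\{t<1\}}$ for $t\ne0,1$. Dominated convergence applies, since $n(s)=O(\eps^{t/2-1})$ uniformly in $t$ and $\psi(q,n)\le C_q(1\wedge n^{1/(2R)})$.

(c) Now $n(s)=O(\la_*s^{-\alpha})$ uniformly in $s>0$, and $n(s)\sim\la_*s^{-\alpha}$ when $s/\eps\to\infty$. So $A=O(\eps+\la_*\log(1/\eps))=o(\la_*^{1/\alpha})$, which is negligible in all three cases. For $\alpha>R$, the substitution $s=\la_*^{1/\alpha}t$ and dominated convergence give $K(q)\sim\la_*^{1/\alpha}\int_0^\infty\psi(q,t^{-\alpha})\,dt$. This integral vanishes at $q=0$ and has $q$-derivative
$$\int_0^\infty(1+qt^\alpha)^{-1/R}dt=\alpha^{-1}q^{-1/\alpha}\,\mathrm B(1/\alpha,1/R-1/\alpha).$$
For $\alpha\le R$ we use again that $\psi(q,n)$ is bounded by, and as $n\downarrow0$ equivalent to, $\frac R{R-1}q^{1-1/R}n^{1/R}$. If $\alpha<R$, dominated convergence finishes the proof. If $\alpha=R$, the ranges $s\le\la_*^{1/R}$ and $s\ge1$ contribute $O(\la_*^{1/R})$. In between, the integrand is $O(\la_*^{1/R}/s)$, and it is equivalent to $\frac R{R-1}q^{1-1/R}\la_*^{1/R}/s$ when $\la_*^{1/R}\ll s\ll1$. Integration gives the claim.
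\end{proof}

\section{Conclusion}\label{sec:end}
For an agent with $R\ge1$ whose regular frictionless optimum is sometimes fully invested, the leading cost of freezes is determined by the rate $n(s)$ at which they exceed each length, the opportunity cost of cash and the rebalancing coefficient. Rare crises, fast switching and discrete trading are all evaluations of the single formula \eqref{eq:main}.

Three cases are not settled here. If $\nu$ vanishes identically, \eqref{eq:main} remains true, but its error term may exceed the loss. If the Merton fraction equals exactly one for a positive amount of time, Assumption \ref{ass} fails, and holding cash has a quadratic cost. If $R<1$, Lemma \ref{lem:K}(c) fails, so the other effects of a long freeze need not be negligible beside the cash crunch.

\appendix
\section*{Proof of Proposition \ref{prop:cycle}}
\begin{proof}
We work on $E_k$ with the plan for the $k$-th freeze and index processes by age, so that $f_s$ stands for the planned value of $f_{\tau_k+s}$. In particular $\pi_0$ is the portfolio carried into the freeze. Write $m_s=\pi^0_s$ for the cash fraction, and put $a\triangleq\delta^{1/4}$.

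Let $X^\circ$ and $\pi^\circ$ be the wealth and weights obtained by holding $\pi_0$ without consuming. The risky shares are the same as under the plan, so
\begin{equation}\label{eq:bh1}
|\pi_s-\pi^\circ_s|\le C\Bigl(1-\frac{X_s}{X^\circ_s}\Bigr),\qquad X^\circ_s-X_s=\int_0^s\e^{r(s-t)}c_t\,dt.
\end{equation}
The weight $\pi^{\circ,i}$ has bounded drift and volatility $\pi^{\circ,i}(\sigma^i-\sigma\pi^\circ)$. Also $Y_s-Y_0=\Sigma_0(\tilde W_s-\tilde W_0)+O(s)$ in every norm $\|\cdot\|_j$. If $\chi_0\ge\eta$, a first-order Taylor expansion of $\hp$ thus gives, uniformly in $\pi_0\in\Delta$ and $s\le\delta$,
\begin{equation}\label{eq:bh2}
\bigl\|\pi^\circ_s-\hp_s-(\pi_0-\hp_0)-J_0(\pi_0)(\tilde W_s-\tilde W_0)\bigr\|_2=o_*(\sqrt s).
\end{equation}
Steps 1--3 prove (i), and Steps 4--6 prove (ii).

\smallskip
{\it Step 1: freezing the coefficients.} Let $\chi_0\ge\eta$, so that $\nu_0=0$ or $\nu_0\ge\eta$. Let $G$ be the event that $Y$, $\log\hat X$ and all the $\log S^i$ stay within $a$ of their initial values up to age $\delta$. Its complement has conditional probability at most $C\delta/a^2=C\sqrt\delta$. On $G$ we have $X_s\le\e^aX_0$, and hence $Z_s\ge(1-Ca)Z_0$ because $\gamma\le0$. Using also the nondegeneracy of $\sigma$, we get
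\begin{equation}\label{eq:I}
\Cs_k\ge(1-o_*(1))\,\tE_k[1_G(I_1+I_2)],
\end{equation}
where
\begin{align*}
I_1&\triangleq w(0)\nu_0m_0+\int_0^\delta n(s)\bigl(\nu_0m_s+\kappa_0\ell(z_s)\bigr)ds+n(\delta)\Rs_\delta,\\
I_2&\triangleq\frac R2\int_0^\delta n(s)\,|\sigma_0(\pi_s-\hp_s)|^2ds.
\end{align*}

{\it Step 2: the cash term.} We show that $I_1\ge\kappa_0K(\nu_0)-o_*(\bK)$ on $G$. This is trivial if $\nu_0=0$, so let $\nu_0\ge\eta$. First, for $t\le\delta$,
\begin{equation}\label{eq:cash}
m_t\ge(1-Ca)\Bigl(\kappa_0\int_t^\delta(z_s\wedge1)\,ds+m_\delta\wedge a\Bigr).
\end{equation}
Indeed, the bracket is at most $2a$ for small $\delta$, so we may suppose that $m_t<2a$. The risky holdings alone then ensure $X_s\ge(1-Ca)X_t$ for $s\in[t,\delta]$. Now \eqref{eq:cash} follows from the cash balance
$$m_tX_t=\int_t^\delta\e^{-r(s-t)}\kappa_sz_sX_s\,ds+\e^{-r(\delta-t)}m_\delta X_\delta.$$
Insert \eqref{eq:cash} into $I_1$, and use Fubini's theorem and $\ell(z)\ge\ell(z\wedge1)$. By \eqref{eq:psi},
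\begin{equation}\label{eq:short}
I_1\ge(1-Ca)\,w(\delta)\Bigl(\kappa_0\int_0^\delta\psi(\nu_0w,n)\,ds+\nu_0(m_\delta\wedge a)+n(\delta)\Rs_\delta\Bigr).
\end{equation}

Next consider the ages above $\delta$, and let $\zeta$ be the planned version of the ratio in Lemma \ref{lem:tail}. The cash constraint reads $\kappa_\delta\int_0^\infty\e^{-\beta s}\zeta_s\,ds\le m_\delta$. In that lemma we discard $v(\zeta)^-$ after the end of the freeze, and use $v(\zeta)^-\ge\ell(\zeta\wedge1)$ before it. This gives
$$n(\delta)\Rs_\delta\ge\kappa_\delta\,\E\Bigl[\int_0^\infty\e^{-\beta s}n(\delta+s)\,\ell(\zeta_s\wedge1)\,ds\Bigm|\G^k_{\tau_k+\delta}\Bigr]-Cn(\delta).$$
Adding $\nu_0$ times the cash constraint and using \eqref{eq:psi}, we obtain
$$\nu_0m_\delta+n(\delta)\Rs_\delta\ge\kappa_\delta\int_\delta^\infty\e^{-\beta s}\psi(\nu_0w,n)\,ds-Cn(\delta).$$
The right-hand side is at most $C\bK$, which is eventually below $\eta a$. As $\Rs_\delta\ge0$, the inequality then remains true with $m_\delta\wedge a$ in place of $m_\delta$. Together with \eqref{eq:short} and Lemma \ref{lem:K}(c), this proves the claim.

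\smallskip
{\it Step 3: the rebalancing term.} The agent might try to steer her weights by consuming, but this is too expensive. By \eqref{eq:bh1} and $z\le C(1+\ell(z))$, on $G$
$$|\pi_s-\pi^\circ_s|^2\le C\Bigl(1\wedge\int_0^sz_t\,dt\Bigr)^2\le Cs^2+C\int_0^s\ell(z_t)\,dt.$$
Since $n$ is nonincreasing, $\int_0^\delta n|\pi-\pi^\circ|^2ds\le C\delta(A+I_1)$. Let $I_2^\circ$ be $I_2$ with $\pi^\circ$ in place of $\pi$. The inequality $|y+y'|^2\ge(1-a)|y|^2-|y'|^2/a$ gives
\begin{equation}\label{eq:steer}
I_1+I_2\ge(1-C\delta/a)I_1+(1-a)I_2^\circ-C\delta A/a\qquad\text{on }G.
\end{equation}
The vector $\mathcal N_s\triangleq\sigma_0\bigl(\pi_0-\hp_0+J_0(\pi_0)(\tilde W_s-\tilde W_0)\bigr)$ is conditionally Gaussian, and
$$\tfrac R2\|\mathcal N_s\|_2^2\ge C^{-1}|\pi_0-\hp_0|^2+s\bigl(\Gamma_0-C|\pi_0-\hp_0|\bigr)\ge s\Gamma_0-Cs^2.$$
Since $\|\mathcal N_s\|_4\le C\|\mathcal N_s\|_2$, restricting to $G$ changes its $L^2$ norm by a factor $1-o_*(1)$. By \eqref{eq:bh2}, $\tE_k[1_GI_2^\circ]\ge(\Gamma_0-o_*(1))\int_0^\delta s\,n(s)\,ds$. The last integral lies between $A-n(\delta)$ and $A$. Now (i) follows from \eqref{eq:I}, \eqref{eq:steer}, Step 2 and Lemma \ref{lem:K}.

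\smallskip
{\it Step 4: the strategy.} Let $M=1/\eta$. The agent will treat freezes longer than $M$ as permanent. This replaces $n(s)$ by $n^M(s)=n(s\wedge M)$ and leaves $p,w,A$ unchanged. Let $K^M$ and $z^{*,M}$ be the corresponding functions \eqref{eq:K}. Comparison with the ages in $[1,2]$ shows that $\psi(q,n(M))\le\e^{2\beta}K(q)$. Hence
\begin{equation}\label{eq:KM}
K^M(q)\le(1+C\e^{-\beta M})K(q)\le(1+C\eta)K(q).
\end{equation}
In each state, set $q=\nu$ if $\chi\ge\eta$ and $q=1$ otherwise. Define a schedule $\bar z\le1$ and a reserve $b$ as follows.
\begin{itemize}
\item If $q>0$, let $\bar z(s)=z^{*,M}(s;q)$ and $b=(1+a)\kappa\int_0^\infty\e^{-\beta s}\bar z(s)\,ds$.
\item If $q=0$, then $\hp^0\ge\eta$. Let $b=0$, let $\bar z=1$ on $[0,\delta]$, and let $\bar z=1\wedge(\beta\eta/(8\kappa))$ afterwards.
\end{itemize}
By Lemma \ref{lem:K}(b) and \eqref{eq:KM}, $b\le C\bK/\eta$. So eventually $b\le1/2$, and $b^2=o(\bK)$.

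Whenever the market is open before $T$, the agent consumes $\kappa X$, holds a reserve $bX$ in cash, and invests the remaining \emph{core} $(1-b)X$ with weights $\hp$. In a freeze she uses the schedule $\bar z$ of its initial state and consumes
$$c_s=\begin{cases}\bar z(s)\,\vartheta_s\kappa_sX_s,&s\le\delta,\\ \bar z(s)\,\vartheta_\delta\kappa_\delta X_\delta\,\e^{(r-\beta)(s-\delta)},&s>\delta,\end{cases}
\qquad\vartheta_s\triangleq1\wedge\frac{(1+a)\e^{(r-\beta)s}\kappa_0X_0}{\kappa_sX_s}.$$
If the freeze ends at an age $D\in(\delta,M]$, she sells all risky assets and consumes $\beta X$ from then on. If $D>M$, she follows the plan forever.

At all ages, $\e^{-rs}c_s\le(1+a)\kappa_0X_0\e^{-\beta s}\bar z(s)$. For $q>0$ the reserve therefore pays for the whole plan. For $q=0$ and small $\delta$ the plan costs at most $\eta X_0/2$, which is at most half of the cash in the core. So the strategy is admissible, and along the plan
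\begin{equation}\label{eq:floor}
X_s\ge\tfrac12X_0\min_iS^i_s/S^i_0.
\end{equation}
Up to age $\delta$ we have $z_s=\bar z(s)\vartheta_s\le1$, so $\log X$, $\log Z$ and $\pi$ have bounded coefficients. With \eqref{eq:bh1}, this gives for $s\le\delta$ and every $j$
\begin{equation}\label{eq:mom}
\begin{gathered}
\|Z_s/Z_0-1\|_j+\|(X_s/X_0)^{\pm1}-1\|_j\le C_j\sqrt s,\\
\|\pi_s-\hp_s\|_j\le C_j(b+\sqrt s),\qquad\|\pi_s-\pi^\circ_s\|_j\le C_js.
\end{gathered}
\end{equation}
This proves the last two sentences of (ii).

\smallskip
{\it Step 5: ages up to $\delta$.} We bound the contributions to $\tE_k[Z_sh_s]/Z_0$ in turn.

\emph{Consumption.} For $z,\vartheta\in(0,1]$,
$$\ell(z\vartheta)\le\ell(z)+z^\gamma|v(\vartheta)|\le\ell(z)+R(1+\ell(z))|v(\vartheta)|.$$
By \eqref{eq:mom}, the event $\{\vartheta_s<1\}$ has conditional probability at most $C(\sqrt s/a)^{16}\le Cs^4$, and $\|v(\vartheta_s)\|_4\le C$. H\"older's inequality gives
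\begin{equation}\label{eq:cons}
\tE_k\bigl[Z_s\kappa_s\ell(z\vartheta_s)\bigr]/Z_0\le(1+C\sqrt\delta)\kappa_0\ell(z)+Cs^2\qquad\text{for all }z\in(0,1].
\end{equation}
We apply this with $z=\bar z(s)$, which is positive wherever $n^M(s)>0$.

\emph{Holding the core.} The weight of the core position in asset $i$ is at most $\hp^i_0(S^i_s/S^i_0)(X_0/X_s)$. If $\nu^i_s\hp^i_0>0$, then $\nu^i_0=\hp^i_s=0$, so $\nu^i_s\hp^i_0\le C|Y_s-Y_0|^2$. If in addition $\chi_0\ge\eta$, this product vanishes unless $|Y_s-Y_0|\ge\eta/C$. The contribution of the core to $\sum_i\nu^i\pi^i$ is thus at most $Cs$, and it is $o_*(s)$ when $\chi_0\ge\eta$.

\emph{Holding the reserve.} For $q>0$ the reserve left at age $s$ is $\e^{rs}X_0$ times
$$(1+a)\kappa_0\int_s^\infty\e^{-\beta t}\bar z(t)\,dt+\int_0^s\bar z(t)\Bigl((1+a)\kappa_0\e^{-\beta t}-\e^{-rt}\kappa_t\frac{X_t}{X_0}\Bigr)^+dt.$$
By \eqref{eq:mom} the second integral has norm at most $C_jas$. So the reserve contributes at most
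$$(\nu_0+Ca)\kappa_0\int_s^\infty\e^{-\beta t}\bar z(t)\,dt+Cas.$$
By Fubini's theorem, applying $\Ms_k$ to the integral here gives at most $\int_0^\infty\e^{-\beta t}w(t)\bar z(t)\,dt$.

\emph{Displacement.} By \eqref{eq:mom}, the term $\frac R2|\sigma(\pi-\hp)|^2$ contributes at most $C(s+b^2)$. If $\chi_0\ge\eta$, then \eqref{eq:bh2} and \eqref{eq:mom} show that $\sigma_s(\pi_s-\hp_s)$ differs from $\sigma_0J_0(\hp_0)(\tilde W_s-\tilde W_0)$ by at most $Cb+o_*(\sqrt s)$ in $\|\cdot\|_2$. The weight $Z_s/Z_0$ adds at most $C\sqrt s(s+b^2)$. The contribution is then at most $(\Gamma_0+o_*(1))s+Cb^2/a$.

\smallskip
{\it Step 6: ages above $\delta$.} Apply Lemma \ref{lem:tail}. Given $D>\delta$, the plan is still in force at age $s>\delta$ with probability $n^M(s)/n(\delta)$. While it is, $\zeta=\bar z(s)\vartheta_\delta$ and $-v(\zeta)\le1+\ell(\zeta)$. After a liquidation at age $D\le M$, the ratio $\zeta$ is the constant $\beta X_D\e^{-(r-\beta)(D-\delta)}/(\kappa_\delta X_\delta)$. By \eqref{eq:floor}, the expectation of $v(\zeta)^-$ in this case, weighted by $Z_\delta/Z_0$, is at most $C_\eta$. Using \eqref{eq:cons} at age $\delta$ with $z=\bar z(s)$, we conclude that
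$$n(\delta)\,\tE_k[Z_\delta\Rs_\delta^+]/Z_0\le(1+C\sqrt\delta)\kappa_0\int_\delta^\infty\e^{-\beta s}n^M(s)\ell(\bar z(s))\,ds+C_\eta n(\delta).$$

We now add Steps 5 and 6, recalling that $A\le C\bK$ and that $n(\delta)$ and $b^2$ are $o(\bK)$. If $q>0$, the choice of $\bar z$ gives
$$\int_0^\infty\e^{-\beta s}\bigl(qw\bar z+n^M\ell(\bar z)\bigr)ds=K^M(q).$$
If $q=0$, there is no reserve and the terms containing $\ell(\bar z)$ total at most $C_\eta n(\delta)$. Hence $\Cs_k\le\kappa_0K^M(\nu_0)+\Gamma_0A+o_*(\bK)$ when $\chi_0\ge\eta$. Otherwise $\Cs_k\le CK^M(1)+CA+o_*(\bK)$. With \eqref{eq:KM}, this is (ii).
\end{proof}

\section*{Proof of Proposition \ref{prop:converse}}
\begin{proof}
Choose strategies with $\Ls\to0$. Since $-v(z)=\ell(z)+1-z$, \eqref{eq:budget} gives
$$\Ls\ge\tE\int_0^\infty\hZ\bigl(\kappa\ell(c/\hc)+\nu\xi\pi^0\bigr)dt.$$
The processes $L,\hZ,\hat X,\hc$ are positive, continuous and the same for all laws. On bounded time intervals it follows that $\int|c-\hc|\,dt\to0$ in probability and that $\nu\pi^0X\to0$ in $dt\otimes\PP$-measure.

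Fix $\delta\in(0,1/2)$ and let $O_t$ be the event that $[t,t+\delta]$ lies in the interior of one freeze. On $O_t$ the cash constraint gives $\pi^0_tX_t\ge\e^{-r\delta}\int_t^{t+\delta}c_s\,ds$. Therefore $\int_0^\infty\e^{-t}\PP(O_t\cap\{\nu_t>0\})\,dt\to0$. The two events are independent and $\PP(\nu_t>0)>0$ for almost every $t$, so $\int_0^\infty\e^{-t}\PP(O_t)\,dt\to0$.

Summing a geometric series, $\sum_k\E\e^{-\tau_k}=(1/\la+\int_0^\infty\e^{-s}F(s)\,ds)^{-1}$. This is at least $1/p$ because $F$ is nonincreasing. Hence
$$\int_0^\infty\e^{-t}\PP(O_t)\,dt=\sum_k\E\e^{-\tau_k}\int_0^\infty\e^{-s}F(s+\delta)\,ds\ge(1-\e^{-\delta})\,n(2\delta),$$
and $n(2\delta)\to0$. Since $A\le2\delta+n(2\delta)$ and $\delta$ is arbitrary, $A\to0$.
\end{proof}

\end{document}
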